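\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}_n}
\newcommand{\re}{\operatorname{Re}}

\title{Minimax rates for the Gini coefficient of superspreading from subcritical outbreak sizes and incomplete contact tracing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the Gini coefficient of the number of secondary cases can be estimated without a parametric model. Suppose first that $n$ independent counts are observed, each case being reported with a known probability $p<1$, and that the offspring law has mean bounded away from zero and a bounded moment of order $\alpha>1$. The minimax rate is then $(\log n)^{-2\alpha}$. For mixed Poisson laws it improves to $n^{-\min(p,1/2,1-1/\alpha)+o(1)}$, while the Gini coefficient of the latent infectiousness has rate $(\log n)^{-1/2}$. Suppose next that only the final sizes of $n$ outbreaks are observed, with offspring mean at most $\bar r<1$ and variance at most $v$, where $v>\bar r$. We prove that the same rates hold with $\alpha=2$ and the effective reporting probability $p=(1-\bar r)/(1-\bar r+v)$. We also construct a smoothed Gini coefficient that is unaffected by under-reporting, is strictly Lorenz monotone in the infectiousness of mixed Poisson laws, and is equivalent to the dispersion parameter $k$ on negative binomial laws. Its minimax rate in both settings is $n^{-\min(1/2,1-1/\alpha)}$.
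\end{abstract}

\section{Introduction}

In many epidemics a small part of the infected population causes most of the transmission. The standard description of this variability is due to Lloyd-Smith et al.\ \cite{Lloyd}. Each case has a random infectiousness $\nu$ and causes a Poisson$(\nu)$ number $X$ of secondary cases. If $\nu$ is Gamma distributed with shape $k$, then $X$ is negative binomial, and a small $k$ signals superspreading.

Milewska, van der Hofstad and Zwart \cite{MHZ} proposed the Gini coefficient $G(X)$ as a replacement for $k$, since it needs neither a parametric family nor a finite variance. They expressed it through the excess variable and the Fourier transform of $X$, and computed its negative binomial asymptotics.

Two obstacles stand between this proposal and its use. The first is that $X$ is seldom observed. Contact tracing misses cases, and many estimates of $k$ rely on nothing but the final sizes of outbreaks \cite{Blumberg,Endo,Okada}. The second is that $k$ does not change when cases are missed at random, whereas $G(X)$ does. For instance, a geometric law with mean $R$ has $k=1$ and $G(X)=(1+R)/(1+2R)$. The Gini coefficient which shares the invariance of $k$ is $G(\nu)$, and $\nu$ is never observed.

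We find the statistical cost of both obstacles. Our main result, Theorem \ref{thm_main}, gives the minimax rates for $G(X)$, for $G(\nu)$ and for the offspring law itself, over classes defined by moment bounds. The rates are exact up to constants, except for two polynomial rates where only the exponent is exact. The theorem shows that, as far as these rates are concerned, observing the sizes of subcritical outbreaks amounts to contact tracing with reporting probability
\begin{equation}\label{pstar}
 p_*=\frac{1-R}{1-R+\sigma^2},
\end{equation}
evaluated at the largest offspring mean $R$ and variance $\sigma^2$ in the class. In the mixed Poisson model, $G(X)$ can therefore be estimated from outbreak sizes at rate $n^{-1/2}$ exactly when these bounds satisfy $R+\sigma^2\le1$. The rate for $G(\nu)$ is always logarithmic. This does not rule out a nonparametric version of $k$. We construct a smoothed Gini coefficient which has the invariance of $k$, requires only a finite mean, and can be estimated at rate $n^{-1/2}$ in both settings when the variance is bounded.

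It is classical that the law of the outbreak size determines the offspring law (see e.g.\ \cite{Letac}). The inference in \cite{Blumberg,Endo,Okada} is parametric, and we know of no earlier nonparametric rates for this inverse problem. For thinned counts, the closest results concern \emph{linear} functionals, in population recovery and in the prediction of unseen species \cite{OSW,PSW,PW}. The transition at $p=1/2$ occurs there, and so does the exponent $\min(p,1/2)$ \cite{PW}. From \cite{PSW,PW} we take the idea of treating thinning as analytic continuation from a smaller disc. Logarithmic rates for Poisson mixing laws are known, both by Laguerre expansions \cite{Comte} and in Wasserstein distance under compact support \cite{Miao}. Our representations adapt an idea from quantum optics, where loss of photons acts as a Gaussian convolution in phase space (see e.g.\ \cite{Lupu}) and the inversion is regularized by positive definite filters \cite{Kiesel}.

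Section \ref{sec_rep} derives two representations of the Gini coefficient, and Section \ref{sec_index} uses them to construct the smoothed coefficient. Section \ref{sec_app} compares outbreak sizes with thinned counts and states the main theorem. Section \ref{sec_concl} discusses its scope. The upper and lower bounds are proved in Appendices \ref{app_upper} and \ref{app_lower}.

\section{Two representations of the Gini coefficient}\label{sec_rep}

A \emph{count} is an $\mathbb N_0$-valued random variable $X$ with mean $R\in(0,\infty)$. We write $f$ for its generating function. A prime on a random variable denotes an independent copy, and a tilde marks the objects belonging to a second law. The Gini coefficient of a non-negative variable with mean $R$ is
\[
 G(X)=\frac{\E|X-X'|}{2R}=1-\frac{\E[\min(X,X')]}{R}.
\]
The \emph{thinned} count $p\circ X$ is Binomial$(X,p)$ given $X$. We call $X$ \emph{mixed Poisson} if it is Poisson$(\nu)$ given some $\nu\ge0$, whose law is then determined by that of $X$. We compare the laws of counts in the Cram\'er distance
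\[
 d(X,\tilde X)^2=\sum_{j\ge0}\big(\Prob(X>j)-\Prob(\tilde X>j)\big)^2 .
\]

\subsection{Representation in terms of Laguerre polynomials}

The Laguerre polynomials $L_j$ are orthonormal for the weight $e^{-t}$ on $[0,\infty)$, and they satisfy \cite[Sections 5.1 and 7.21]{Szego}
\begin{gather}
 |L_j(t)|\le e^{t/2},\qquad \int_0^\infty L_j(t)e^{-t/\lambda}\dd t=\lambda(1-\lambda)^j\quad(\re\lambda>0),\label{lag1}\\
 tL_j=(2j+1)L_j-jL_{j-1}-(j+1)L_{j+1},\qquad t\sum_{i<j}L_i=j(L_{j-1}-L_j).\label{lag2}
\end{gather}

\begin{definition}[Laguerre transform]
Let $X^*_d$ be the discrete excess variable of \cite{MHZ}, with $\Prob(X_d^*=j)=\Prob(X>j)/R$. The Laguerre transform of the count $X$ is the continuous function
\[
 h(t)=R\,\E[L_{X_d^*}(t)]=\sum_{j\ge0}\Prob(X>j)L_j(t),\qquad t\ge0 .
\]
\end{definition}

\begin{theorem}[Gini coefficient of a thinned count]\label{thm_lag}
For every count $X$ and all complex $\lambda$ with $|1-\lambda|<1$,
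\begin{equation}\label{laplace}
 \int_0^\infty h(t)e^{-t/\lambda}\dd t=1-f(1-\lambda).
\end{equation}
For $p\in(0,1]$, the Laguerre transform of $p\circ X$ is $ph(pt)$, and
\begin{equation}\label{parseval}
 G(p\circ X)=1-\frac1R\int_0^\infty h^2e^{-t/p}\dd t,\qquad
 d(p\circ X,p\circ\tilde X)^2=p\int_0^\infty(\tilde h-h)^2e^{-t/p}\dd t .
\end{equation}
\end{theorem}

\begin{proof}
The condition $|1-\lambda|<1$ means $\re(1/\lambda)>1/2$. By (\ref{lag1}) we may then integrate term by term, and (\ref{laplace}) follows from $\sum_j\Prob(X>j)w^j=(1-f(w))/(1-w)$. The generating function of $p\circ X$ at $1-\lambda$ is $f(1-p\lambda)$. Hence its Laguerre transform and $ph(pt)$ have the same Laplace transform, and they coincide. For $p=1$, (\ref{parseval}) is Parseval's identity, since $\E[\min(X,X')]=\sum_j\Prob(X>j)^2$. For general $p$, apply this case to the thinned counts and rescale $t$.
\end{proof}

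\subsection{Representation in terms of Newtonian energy}

Let $J_1$ be the Bessel function and put
\[
 \Lambda(y)=\frac{J_1(2\sqrt y)}{\sqrt y}=\sum_{i\ge0}\frac{(-y)^i}{i!(i+1)!}.
\]
The standard asymptotics of $J_1$ give
\begin{equation}\label{bessel}
 \Lambda(y)=\pi^{-1/2}y^{-3/4}\big(\cos(2\sqrt y-3\pi/4)+o(1)\big),\qquad y\to\infty.
\end{equation}
We regard the Fourier transform of a rotation invariant measure on $\mathbb R^4$ as a function of $u=|\xi|^2/4$. The uniform law on the sphere $|z|^2=x$ has transform $\Lambda(ux)$, so that $|\Lambda|\le1$. By Newton's theorem, the average of $|y-z|^{-2}$ over $z$ in this sphere is $1/\max(|y|^2,x)$.

Given an infectiousness $\nu$ with mean $R$, let $Z$ be the rotation invariant vector in $\mathbb R^4$ for which $|Z|^2$ is the size-biased version of $\nu/R$. Newton's theorem gives, for $y\neq0$,
\begin{equation}\label{potential}
 U(y):=\E|y-Z|^{-2}=|y|^{-2}\,\E\big[\min(\nu/R,|y|^2)\big].
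\end{equation}

\begin{theorem}[Gini coefficient of the infectiousness]\label{thm_energy}
Let $X$ be a mixed Poisson count. Then $h(t)=\E[\nu\Lambda(t\nu)]$. If $V$ is an independent rotation invariant vector in $\mathbb R^4$ with Fourier transform $\psi(u)\ge0$, then
\begin{equation}\label{energyV}
 \E|Z-Z'+V|^{-2}=\frac1R\int_0^\infty h(t)^2\psi(Rt)\dd t .
\end{equation}
In particular,
\begin{equation}\label{energy}
 1-G(\nu)=\E|Z-Z'|^{-2}=\frac1R\int_0^\infty h(t)^2\dd t .
\end{equation}
\end{theorem}

\begin{proof}
Termwise integration gives $\int_0^\infty x\Lambda(tx)e^{-t/\lambda}\dd t=1-e^{-\lambda x}$ for $\lambda>0$. Since $f(1-\lambda)=\E[e^{-\lambda\nu}]$, the formula for $h$ follows from (\ref{laplace}). Thus $Z$ has transform $h(u/R)/R$, and $W=Z-Z'+V$ has transform $\psi_W(u)=R^{-2}h(u/R)^2\psi(u)\ge0$. Writing $e^{-s|z|^2}$ as the characteristic function of a Gaussian vector, we get
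\[
 \E\big[e^{-s|W|^2}\big]=\int_0^\infty\psi_W(u)\,us^{-2}e^{-u/s}\dd u .
\]
Integration over $s>0$ yields $\E|W|^{-2}=\int_0^\infty\psi_W$, which is (\ref{energyV}). Finally, (\ref{potential}) gives $\E[U(Z')]=\E[\min(\nu,\nu')]/R$, and (\ref{energy}) is the case $V=0$.
\end{proof}

For example, an exponential $\nu$ has $h(t)=Re^{-Rt}$. Formulas (\ref{parseval}) and (\ref{energy}) return the geometric value $(1+R)/(1+2R)$ and the exponential value $1/2$.

\section{A Gini coefficient unaffected by under-reporting}\label{sec_index}

By (\ref{parseval}), thinning damps the values of $h$ at large $t$ exponentially. We therefore remove these values from (\ref{energy}), in a way that preserves both scale invariance and monotonicity.

\begin{definition}[Smoothed Gini coefficient]
For a count $X$ and $\tau>0$, let
\[
 G_\tau(X)=1-\frac1R\int_0^{\tau/R}h(t)^2\Big(1-\sqrt{Rt/\tau}\Big)^3\dd t .
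\]
\end{definition}

Recall that $\nu$ precedes $\tilde\nu$ in the \emph{Lorenz order} if $\nu/R$ precedes $\tilde\nu/\tilde R$ in the convex order.

\begin{theorem}[Properties of the smoothed coefficient]\label{thm_index}
For every count $X$ and $p\in(0,1]$, we have $G_\tau(p\circ X)=G_\tau(X)$. For mixed Poisson counts the following also hold.
\begin{enumerate}[(i)]
\item $G_\tau(X)$ depends only on the law of $\nu/R$. It satisfies $G(\nu)\le G_\tau(X)<1$ and decreases to $G(\nu)$ as $\tau\to\infty$.
\item If $\nu$ precedes $\tilde\nu$ in the Lorenz order, then $G_\tau(X)\le G_\tau(\tilde X)$, with equality only if $\nu/R$ and $\tilde\nu/\tilde R$ have the same law.
\item On negative binomial laws, $G_\tau$ is a strictly decreasing function of $k$ alone. Every mixed Poisson count shares its value of $G_\tau$ with exactly one $k\in(0,\infty]$, where $k=\infty$ stands for the Poisson law.
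\end{enumerate}
\end{theorem}

\begin{proof}
Put $\phi(u)=h(u/R)/R$, so that $1-G_\tau(X)=\int_0^\tau\phi(u)^2(1-\sqrt{u/\tau})^3\dd u$. By Theorem \ref{thm_lag}, thinning does not change $\phi$. Part (i) follows from Theorem \ref{thm_energy}, from $\phi(0)=1$, and from monotone convergence.

For (ii) we use Askey's theorem that $(1-|\xi|)_+^\ell$ is positive definite on $\mathbb R^D$ for integers $\ell\ge\lfloor D/2\rfloor+1$ \cite[Theorem 6.20]{Wendland}. It shows that $(1-\sqrt{u/\tau})_+^3$ is the transform of a vector $V$ in $\mathbb R^4$. The transform has compact support, so the density of $V$ is real analytic, and hence positive almost everywhere. By (\ref{potential}), $U\ge\tilde U$. If the normalized laws differ, this inequality is strict on a nonempty open set. With all vectors independent, (\ref{energyV}) then gives
\[
 1-G_\tau(X)=\E[U(Z'-V)]>\E[\tilde U(Z'-V)]=\E[U(\tilde Z+V)]\ge\E[\tilde U(\tilde Z+V)]=1-G_\tau(\tilde X).
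\]

For (iii), let $(\Gamma_k)$ be a standard Gamma process. If $k<l$, then $\E[\Gamma_k/k\mid\Gamma_l]=\Gamma_l/l$, so (ii) gives strict monotonicity. Moreover $\phi(u)=\E[\Lambda(u\Gamma_{k+1}/k)]$ is continuous in $k$. For $u>0$ it tends to $0$ as $k\to0$ and to $\Lambda(u)$ as $k\to\infty$. By bounded convergence, $G_\tau$ takes every value strictly between its Poisson value and $1$. A constant $\nu$ is minimal in the Lorenz order, so (i) and (ii) complete the proof.
\end{proof}

Once $\tau$ is fixed, part (iii) extends the dispersion parameter $k$ to every infectiousness law with a finite positive mean.

\section{Applications to epidemics}\label{sec_app}

\subsection{Outbreak sizes as under-reported counts}

Let $R<1$, and let $T$ be the total number of cases in the branching process with offspring $X$ and one index case. For $|z|\le1$, the value $H(z)=\E[z^T]$ is the unique fixed point of the contraction $w\mapsto zf(w)$ of the closed unit disc. We have $\E[T]=1/(1-R)$ and $\mathrm{Var}(T)=\sigma^2/(1-R)^3$, where $\sigma^2=\mathrm{Var}(X)$.

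\begin{theorem}[Effective reporting probability]\label{thm_comp}
Let $X,\tilde X$ be counts with means less than $1$, and suppose that $\sigma^2<\infty$. Let $0<p\le p_*$, with $p_*$ as in (\ref{pstar}). Then
\[
 d(p\circ X,p\circ\tilde X)^2\le\frac{128\,p}{(1-R)^3}\;d(T,\tilde T)^2 .
\]
\end{theorem}

\begin{proof}
Let $w=1-p+ps$ with $|s|\le1$, and put $\lambda=1-w$, so that $|\lambda|^2\le2p\re\lambda$. We first show that
\begin{equation}\label{disc}
 |f(w)|\ge|w|\qquad\text{and}\qquad|f(w)|\ge(1-R)/2 .
\end{equation}
Put $m_2=\E[X(X-1)]$. The assumption on $p$ reads $(1-R)/p\ge1-R^2+m_2$, and so
\[
 |1-R\lambda|^2-|w|^2=2(1-R)\re\lambda-(1-R^2)|\lambda|^2\ge m_2|\lambda|^2 .
\]
Both moduli on the left are at most $1$, whence $|1-R\lambda|-|w|\ge m_2|\lambda|^2/2$. Taylor's formula gives $|f(w)-(1-R\lambda)|\le m_2|\lambda|^2/2$, which proves the first inequality. The second follows from $|f(w)|\ge f(0)-R|w|\ge1-R-R|f(w)|$.

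By (\ref{disc}), the point $z=\Phi(s):=w/f(w)$ lies in the closed unit disc, and $H(z)=w$. With $\tilde w=\tilde H(z)$ we have
\[
 z\big(\tilde f(w)-f(w)\big)=(\tilde w-w)-z\big(\tilde f(\tilde w)-\tilde f(w)\big),
\]
and the right side has modulus at most $2|\tilde H(z)-H(z)|$. Let $\|\cdot\|$ denote the $\ell^2$ norm of the Taylor coefficients. Since $T,\tilde T\ge1$, we can write $H(z)-\tilde H(z)=z(1-z)B(z)$ with $\|B\|=d(T,\tilde T)$. Also $|1-z|=|f(w)-w|/|f(w)|\le4|1-w|/(1-R)$ and $1-w=p(1-s)$. Therefore
\begin{equation}\label{subord}
 \bigg|\frac{\tilde f(w)-f(w)}{1-s}\bigg|\le\frac{8p}{1-R}\,|B(\Phi(s))|,\qquad|s|<1 .
\end{equation}
As a function of $s$, the quotient on the left has norm $d(p\circ X,p\circ\tilde X)$.

From $f(1-p)\ge1-Rp$ we get $0\le\Phi(0)\le1-p(1-R)$. Thus $\Phi$ is an analytic self-map of the open disc. Littlewood's theorem \cite[Chapter 1]{Shapiro} states that for such maps
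\[
 \|B\circ\Phi\|^2\le\frac{1+|\Phi(0)|}{1-|\Phi(0)|}\,\|B\|^2 .
\]
The factor is at most $2/(p(1-R))$. The claim follows by integrating the square of (\ref{subord}) over circles of radius tending to $1$.
\end{proof}

\begin{remark}
The value $p_*$ has a simple interpretation. Given $X=x\geq1$, the squared coefficients of variation of $T-1$ and of $p\circ X$ are $\sigma^2/((1-R)x)$ and $(1-p)/(px)$. They agree exactly when $p=p_*$.
\end{remark}

\subsection{Optimal rates for the Gini coefficient}

We observe $n$ independent copies of a variable $Y$ under one of two designs.

\begin{description}
\item[(C) Contact tracing.] Fix $p\in(0,1)$, $\alpha>1$, $r>0$ and $M>\E[\mathrm{Poisson}(r)^\alpha]$. The class $\F$ consists of the offspring laws with $R\ge r$ and $\E[X^\alpha]\le M$. We observe $Y=p\circ X$. Put $\bar r=M^{1/\alpha}$.
\item[(S) Outbreak sizes.] Fix $0<r<\bar r<1$ and $v>\bar r$. The class $\F$ consists of the offspring laws with $r\le R\le\bar r$ and $\sigma^2\le v$. We observe $Y=T$. Put
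\[
 \alpha=2,\qquad p=\frac{1-\bar r}{1-\bar r+v}.
\]
\end{description}
In both designs, $\M$ is the set of mixed Poisson laws in $\F$, and $\beta=\min(1/2,1-1/\alpha)$. For a target $\Theta$ and a class $\mathcal C$, the minimax risk is
\[
 \Risk(\Theta,\mathcal C)=\inf_{\hat\Theta}\sup_{f\in\mathcal C}\E|\hat\Theta-\Theta| .
\]
When the target is the offspring law, the loss is $d$. Estimators and constants may depend on the fixed parameters.

\begin{theorem}[Minimax rates]\label{thm_main}
Fix $\tau,\zeta>0$. In each of the designs (C) and (S), there are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}[(a)]
\item $c(\log n)^{-2\alpha}\le\Risk(G(X),\F)\le C(\log n)^{-2\alpha}$.
\item $c\,n^{-\min(p+\zeta,\beta)}\le\Risk(G(X),\M)\le Cn^{-\min(p,\beta)}$.
\item $c(\log n)^{-1/2}\le\Risk(G(\nu),\M)\le C(\log n)^{-1/2}$.
\item $c\,n^{-\beta}\le\Risk(G_\tau(X),\M)\le Cn^{-\beta}$. In design (C), this rate is attained by $G_\tau$ of the empirical law of the observations, truncated to $[0,1]$ and set to $1$ if they all vanish. This estimator does not use $p$.
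\item $c(\log n)^{-\alpha}\le\Risk(\mathrm{law},\F)\le C(\log n)^{-\alpha}$ and $c\,n^{-p/2-\zeta}\le\Risk(\mathrm{law},\M)\le Cn^{-p/2}$.
\end{enumerate}
\end{theorem}

The proof is given in the appendices. By (b), the rate $n^{-1/2}$ is attainable for $G(X)$ over $\M$ from outbreak sizes if and only if $\bar r+v\le1$. Strong superspreading violates this condition. Table \ref{tab} shows the rates for $\bar r=1/2$ and $v=3$, which are the mean and variance of a negative binomial law with $k=0.1$. In this case $p=1/7$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
\textbf{Target} & \textbf{Offspring laws} & \textbf{Minimax rate}\\ \hline
$G(X)$ & arbitrary & $(\log n)^{-4}$\\ \hline
$G(X)$ & mixed Poisson & $n^{-1/7+o(1)}$\\ \hline
$G(\nu)$ & mixed Poisson & $(\log n)^{-1/2}$\\ \hline
$G_\tau(X)$ & mixed Poisson & $n^{-1/2}$\\ \hline
\end{tabular}
\caption{Rates from $n$ outbreak sizes when $r\le R\le1/2$ and $\sigma^2\le3$.}\label{tab}
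\end{table}

\section{Conclusion}\label{sec_concl}

The Gini coefficient can be defined without a model, but the accuracy with which it can be estimated from indirect data depends strongly on the model. Under moment bounds alone, any fixed amount of under-reporting makes the rate logarithmic. The mixed Poisson assumption restores a polynomial rate, whose exponent is governed by the actual or effective reporting probability. The smoothed coefficient $G_\tau$ removes this dependence from the exponent and retains the invariance of $k$.

These are worst-case statements about independent observations, and design (S) assumes that outbreaks are subcritical and fully counted. We have not determined the subpolynomial factors in (b) when $p<\beta$, or in the second part of (e). The constant in our upper bound for $G_\tau$ grows exponentially in $\tau/(pr)$, so the bound is informative only for moderate $\tau$.

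\appendix

\section{Proof of the upper bounds in Theorem \ref{thm_main}}\label{app_upper}

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. Integrals in $t$ without limits are over $(0,\infty)$. We first bound the Laguerre transform at large $t$.

\begin{proposition}[Decay of the Laguerre transform]\label{prop_tail}
Let $K>0$. For $f\in\F$ we have $\int_K^\infty h^2e^{-t}\dd t\le CK^{-2\alpha}$. For $f\in\M$ we have $\int_K^\infty h^2\dd t\le CK^{-1/2}$.
\end{proposition}

\begin{proof}
Write $h=\E[\ell_X]$, where $\ell_j=\sum_{i<j}L_i$, and take norms in $L^2(e^{-t}\mathrm{d}t)$. For an integer $a\ge1$, (\ref{lag2}) shows that $t^a\ell_j$ is a combination of at most $2a$ Laguerre polynomials with coefficients $O(j^a)$. Hence $\|t^a\ell_j\|\le C_aj^a$. H\"older's inequality extends this bound to real $a\ge1$. By Minkowski's inequality, $\|t^\alpha h\|\le C\,\E[X^\alpha]$, which implies the first claim. For the second, (\ref{bessel}) and Theorem \ref{thm_energy} give $|h(t)|\le Ct^{-3/4}\E[\nu^{1/4}]\le Ct^{-3/4}R^{1/4}$.
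\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $P_f$ be the law of $Y$, let $\hat P_n$ be the empirical law, and let $\bar Y$ be the sample mean. Then
\[
 \E\big[d(\hat P_n,P_f)^2\big]=\frac1n\sum_{j\ge0}\Prob(Y>j)\Prob(Y\le j)\le\frac{\E[Y]}n .
\]
Choose $\tilde f$ in the class under consideration, $\F$ or $\M$, so that $d(P_{\tilde f},\hat P_n)$ is within $1/n$ of its infimum. As $\ell^2$ is separable, this can be done measurably from a countable subfamily. The triangle inequality gives $\E[d(P_{\tilde f},P_f)]\le Cn^{-1/2}$. Put
\[
 \Delta=\tilde h-h,\qquad\varepsilon^2=\int\Delta^2e^{-t/p}\dd t .
\]
Then $\E[\varepsilon]\le Cn^{-1/2}$. In design (C) this follows from (\ref{parseval}). In design (S) we also use Theorem \ref{thm_comp}, which applies because $p\le p_*$ throughout $\F$.

Let $\hat R$ be $\bar Y/p$ in design (C) and $1-1/\bar Y$ in design (S), truncated to $[r,\bar r]$. For $1\le a\le2$, the von Bahr--Esseen inequality \cite{vBE} gives $\E|\bar Y-\E Y|^a\le2n^{1-a}\E|Y-\E Y|^a$. Hence $\E|\hat R-R|\le Cn^{-\beta}$.

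The targets $G(X)$, $G(\nu)$ and $G_\tau(X)$ have the form
\begin{equation}\label{Psi}
 \Psi(h,R)=1-\frac1R\int h^2\omega_R\dd t,\qquad\omega_R(t)=e^{-t},\quad1,\quad\big(1-\sqrt{Rt/\tau}\big)_+^3,
\end{equation}
respectively. We estimate each of them by $\Psi(\tilde h,\hat R)$, and the law by $\tilde f$. We have $\int h^2e^{-t}\dd t\le R$ for all counts, and $\int h^2\dd t\le R$ for mixed Poisson counts. For $R\in[r,\bar r]$, the third weight vanishes when $t>\tau/r$ and is Lipschitz in $R$ uniformly in $t$. Consequently,
\begin{equation}\label{split}
 |\Psi(\tilde h,\hat R)-\Psi(h,R)|\le C|\hat R-R|+\frac1r\int|\tilde h^2-h^2|\,\omega_{\hat R}\dd t .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{low}
 \int_0^K|\tilde h^2-h^2|\dd t\le e^{K/p}\int|\Delta|e^{-t/(2p)}\,|\tilde h+h|e^{-t/2}\dd t\le C\varepsilon e^{K/p}.
\end{equation}

Take $K=(p/4)\log n$, so that $\E[\varepsilon]e^{K/p}\le Cn^{-1/4}$. Then (\ref{split}), (\ref{low}) and Proposition \ref{prop_tail} give (a) and (c). Similarly $d(X,\tilde X)\le\varepsilon e^{K/p}+CK^{-\alpha}$, which gives the first part of (e).

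For mixed Poisson laws, $\int\Delta^2\dd t\le4\bar r$. For $s\in\{1,2\}$ it follows that
\[
 \int\Delta^2e^{-st}\dd t\le C\varepsilon^{2\min(sp,1)} .
\]
This is immediate if $sp\ge1$, and is H\"older's inequality otherwise. The case $s=1$ gives $d(X,\tilde X)\le C\varepsilon^p$. The case $s=2$ gives
\[
 \int|\tilde h^2-h^2|e^{-t}\dd t\le\Big(\int(\tilde h+h)^2\dd t\Big)^{1/2}\Big(\int\Delta^2e^{-2t}\dd t\Big)^{1/2}\le C\varepsilon^{\min(2p,1)} .
\]
Jensen's inequality now yields (b) and the second part of (e).

Taking $K=\tau/r$ in (\ref{low}) proves the upper bound in (d). The same argument with $p=1$ shows that
\[
 |G_\tau(Y)-G_\tau(\tilde Y)|\le C\big(d(Y,\tilde Y)+|\E Y-\E\tilde Y|\big)
\]
for any two counts with means in $[pr/2,2\bar r]$. In design (C), apply this with $\tilde Y$ distributed as $\hat P_n$, and recall that $G_\tau(Y)=G_\tau(X)$. By Markov's inequality, $\bar Y$ leaves the interval with probability $O(n^{-\beta})$. This proves the remaining claim in (d).
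\end{proof}

\section{Proof of the lower bounds in Theorem \ref{thm_main}}\label{app_lower}

\subsection{Auxiliary results}

Call two offspring laws \emph{indistinguishable} if the laws of the two samples have total variation distance at most $1/2$. By Le Cam's method \cite[Chapter 2]{Tsybakov}, the minimax risk is then at least a quarter of the distance between their targets. It suffices that the laws of one observation have total variation distance at most $1/(2n)$, or Kullback--Leibler divergence at most $1/(2n)$, or satisfy
\[
 \mathrm{Hel}^2(P,\tilde P):=\sum_j\Big(\sqrt{P(j)}-\sqrt{\tilde P(j)}\Big)^2\le\frac1{4n}.
\]

Call an offspring law \emph{interior} if it satisfies the inequalities defining $\F$ strictly. Fix $r'>r$ such that Poisson$(r')$ is interior. Let $\pi$ be either an interior offspring law or the mixing law of an interior mixed Poisson law. Let $\mu$ be a signed measure of total mass zero, on $\mathbb N_0$ or on $[0,\infty)$ respectively. With $\|\mu\|$ the mass of $|\mu|$, put
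\begin{equation}\label{segment}
 \pi_\theta=(1-\|\mu\|)\pi+|\mu|+\theta\mu,\qquad-1\le\theta\le1 .
\end{equation}
There is $\eta_0\in(0,1/2)$, depending on $\pi$, such that these measures define laws in $\F$, respectively $\M$, whenever
\begin{equation}\label{small}
 \int(1+x)^\alpha\,|\mu|(\mathrm{d}x)\le\eta_0 .
\end{equation}
Their generating functions and Laguerre transforms are $f_\theta=f_0+\theta g$ and $h_\theta=h_0+\theta\Delta$. Here $g(w)$ is $\int w^x\mu(\mathrm{d}x)$ in the first case and $\int e^{-(1-w)x}\mu(\mathrm{d}x)$ in the second. By (\ref{laplace}),
\begin{equation}\label{gDelta}
 g(1-\lambda)=-\int\Delta(t)e^{-t/\lambda}\dd t,\qquad|1-\lambda|<1 .
\end{equation}
We assume (\ref{small}) in the next two lemmas.

\begin{lemma}[Three-point bound]\label{lem_three}
Suppose that $f_1$ and $f_{-1}$ are each indistinguishable from $f_0$, and put $I=\int\Delta^2e^{-t}\dd t$. Then the minimax risk is at least $\sqrt I/4$ for the law, and at least $(I-|g'(1)|)/(4\bar r)$ for $G(X)$. In the mixed Poisson case, the latter bound holds for $G(\nu)$ with $\int\Delta^2\dd t$ in place of $I$.
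\end{lemma}

\begin{proof}
The first claim follows from (\ref{parseval}). The numbers $Q_\theta=\int h_\theta^2e^{-t}\dd t$ satisfy $Q_1+Q_{-1}-2Q_0=2I$, so $Q_\theta-Q_0\ge I$ for one of $\theta=\pm1$. For this $\theta$, since $Q_0\le f_0'(1)$,
\[
 \frac{Q_\theta}{f_\theta'(1)}-\frac{Q_0}{f_0'(1)}\ge\frac{I-|g'(1)|}{f'_\theta(1)} .
\]
As $f_\theta'(1)\le\bar r$, the second claim follows. The proof for $G(\nu)$ is the same, with weight $1$.
\end{proof}

Let $P_\theta$ be the law of $Y$ under $f_\theta$, with generating function $H_\theta$. Define
\[
 \Omega_\theta=\{w:|w-(1-p)|\le p\}\ \text{ in (C)},\qquad
 \Omega_\theta=\{w:|w|\le1,\ |w|\le|f_\theta(w)|\}\ \text{ in (S)} .
\]
In design (S), $H_\theta$ maps the closed unit disc into $\Omega_\theta$. The next lemma shows that a perturbation is hard to detect if $g$ is small on these sets. Fix an integer $m\ge\alpha+2$, so that $m\ge4$.

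\begin{lemma}[Distance between observations]\label{lem_dist}
\begin{enumerate}[(i)]
\item The total variation distance between $P_{\pm1}$ and $P_0$ is at most $C\sup_{\Omega_0}|g|^{2/3}$.
\item In the mixed Poisson case, suppose that every $\pi_\theta$ dominates $c_0(1+x)^{1-2m}\mathrm{d}x$ and has $(m+1)$st moment at most $C_0$. Then, with $C$ depending also on $c_0$ and $C_0$,
\[
 \mathrm{Hel}^2(P_{\pm1},P_0)\le C\max_{0\le i\le m}\ \sup_\theta\ \sup_{\Omega_\theta}|g^{(i)}|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $a=\sup_{\Omega_0}|g|\le1$. On the closed unit disc, $|H_\theta-H_0|\le Ca$. In design (C) this holds because $H_\theta(z)=f_\theta(1-p+pz)$. In design (S) it follows from
\[
 |H_\theta-H_0|\le|f_\theta(H_\theta)-f_\theta(H_0)|+|g(H_0)|\le\bar r|H_\theta-H_0|+a .
\]
Using the Parseval and Cauchy--Schwarz relations for $j<J$, and Markov's inequality for $j\ge J$, we get $\sum_j|P_\theta(j)-P_0(j)|\le C(a\sqrt J+1/J)$. Take $J=\lceil a^{-2/3}\rceil$.

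(ii) For $s\in\{p,1\}$, Jensen's inequality gives
\[
 \int_0^\infty e^{-sx}\frac{(sx)^j}{j!}(1+x)^{1-2m}\dd x=\frac1s\,\E\big[(1+\Gamma_{j+1}/s)^{1-2m}\big]\ge c(1+j)^{1-2m}.
\]
So the probabilities of both $X$ and $p\circ X$ at $j$ are at least $c(1+j)^{1-2m}$. In design (S), the Otter--Dwass formula \cite{Dwass} and Markov's inequality give, for $j\ge1$ and independent copies $X_i$ of $X$,
\begin{align*}
 P_\theta(j)&=\frac1j\,\Prob(X_1+\dots+X_j=j-1)\\
 &\ge\frac1j\,\Prob(X_1+\dots+X_{j-1}<j)\min_{x<j}\Prob(X=x)\ge c(1-\bar r)j^{-2m}.
\end{align*}
In both designs, then, $P_\theta(j)\ge c(1+j)^{-2m}$ on the common support of the laws $P_\theta$. Let a dot denote differentiation in $\theta$. By the Cauchy--Schwarz inequality and Parseval's identity,
\[
 \mathrm{Hel}^2(P_{\pm1},P_0)\le\sup_\theta\sum_j\frac{\dot P_\theta(j)^2}{4P_\theta(j)}\le C\sup_\theta\max_{i\le m}\sup_{|z|<1}|\partial_z^i\dot H_\theta(z)|^2 .
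\]
In design (C) we have $\dot H_\theta(z)=g(1-p+pz)$, and the claim follows. In design (S), implicit differentiation gives
\[
 \dot H_\theta=\frac{z\,g(H_\theta)}{1-zf_\theta'(H_\theta)},\qquad
 \partial_zH_\theta=\frac{f_\theta(H_\theta)}{1-zf_\theta'(H_\theta)} .
\]
The denominator has modulus at least $1-\bar r$, and the derivatives of $f_\theta$ up to order $m+1$ are uniformly bounded on the disc. Hence, for $i\le m$, the function $\partial_z^i\dot H_\theta$ is a combination of $g(H_\theta),\dots,g^{(i)}(H_\theta)$ with bounded coefficients.
\end{proof}

\subsection{The exponent $p$ in (b) and (e)}

Fix $q\in(p,1)$. Choose the mixing law $\pi$ of an interior law so that it dominates a positive multiple of $(1+x)^{1-2m}\mathrm{d}x$ and has a finite $(m+1)$st moment. In design (S), require also that its value of $p_*$ is less than $q$. To obtain such a law, start in (C) from the point mass $\delta_{r'}$. In (S), start from a Gamma law whose count has mean slightly below $\bar r$ and variance slightly below $v$, which exists as $v>\bar r$. Then mix in a small amount of the density proportional to $(1+x)^{1-2m}$, whose $(m+1)$st moment is finite as $m\ge4$.

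Let $b>0$ be a small constant, and let $N\equiv2\pmod4$ be large. With $\gamma$ the Gamma law of shape $N$ and rate $b$, take $\mu(\mathrm{d}x)=N^{-m-2}\cos(bx)\gamma(\mathrm{d}x)$. Then
\begin{equation}\label{gwave}
 g(1-\lambda)=\frac{N^{-m-2}}2\bigg[\Big(\frac b{\lambda+b-ib}\Big)^N+\Big(\frac b{\lambda+b+ib}\Big)^N\bigg].
\end{equation}
The congruence gives $g(1)=0$, so $\mu$ has mass zero. Moreover $|g'(1)|\le C_b2^{-N/2}$ and $\int(1+x)^{m+1}|\mu|(\mathrm{d}x)\le C_b/N$. Thus (\ref{small}) and the hypotheses of Lemma \ref{lem_dist}(ii) hold for large $N$. The first three moments of $\pi_\theta$ converge to those of $\pi$ as $N\to\infty$, uniformly in $\theta$.

We claim that there is $\rho>0$, independent of $b$, such that for large $N$ and all $\theta$,
\begin{equation}\label{local}
 1-\lambda\in\Omega_\theta\ \text{ and }\ |\lambda|\le\rho\quad\Longrightarrow\quad|\lambda-q|\le q .
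\end{equation}
In design (C) this holds because $p<q$. In design (S), let $R$ and $\sigma^2$ belong to $f_\theta$. A second order Taylor expansion gives
\[
 |f_\theta(1-\lambda)|^2-|1-\lambda|^2=2\big(1-R+O(|\lambda|)\big)\re\lambda-\big(1-R+\sigma^2+O(|\lambda|)\big)|\lambda|^2 ,
\]
with constants depending only on a bound for the third moment. For large $N$, the ratio $(1-R)/(1-R+\sigma^2)$ stays below a constant less than $q$. So if the left side is non-negative and $|\lambda|$ is small, then $|\lambda|^2\le2q\re\lambda$. This is (\ref{local}).

The distance from $-b\pm ib$ to the disc $|\lambda-q|\le q$ equals
\[
 \sqrt{(q+b)^2+b^2}-q=:be^{\kappa_1},\qquad\kappa_1=\frac b{2q}+O(b^2).
\]
For small $b$, the points with $|\lambda|>\rho$ are farther away than this. Differentiating (\ref{gwave}), we find that the derivatives of $g$ of orders $0,\dots,m$ are bounded by $C_bN^{-2}e^{-\kappa_1N}$ on every $\Omega_\theta$. Let $N$ be the least integer congruent to $2$ modulo $4$ with $2\kappa_1N\ge\log n$. By Lemma \ref{lem_dist}(ii), $f_{\pm1}$ are indistinguishable from $f_0$ for large $n$.

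It remains to bound $I$ from below. Put $\lambda_1=b^2/2+b^3+ib$, which satisfies $|1-\lambda_1|^2=1-2b^3+O(b^4)<1$. At $\lambda_1$, the first term in the bracket of (\ref{gwave}) equals $e^{-\kappa_2N}$, where
\[
 \kappa_2=\log(1+b/2+b^2)=\frac b2+O(b^2).
\]
The second term has modulus at most $2^{-N}$. Since $\re(1/\lambda_1)>1/2$, the Cauchy--Schwarz inequality in (\ref{gDelta}) yields
\[
 I\ge c_b|g(1-\lambda_1)|^2\ge c_bN^{-2m-4}e^{-2\kappa_2N}=n^{-\kappa_2/\kappa_1-o(1)} .
\]
For small $b$, the term $|g'(1)|$ is negligible compared with this. As $\kappa_2/\kappa_1=q+O(b)$, we can choose first $q$ and then $b$ so that $\kappa_2/\kappa_1<p+\zeta$. Lemma \ref{lem_three} now gives $\Risk(G(X),\M)\ge cn^{-p-\zeta}$ and the second lower bound in (e).

\subsection{The exponent $\beta$ in (b) and (d)}

Consider the mixing laws $(1-s)\delta_{r'}+s\delta_0$ for $s\in[s_0,2s_0]$, where $s_0\in(0,1/4)$ is so small that they all give laws in $\M$. Both $G(X)$ and $G_\tau(X)$ take different values at the two endpoints. For the first, $1-G(X)$ is proportional to $1-s$. For the second, use Theorem \ref{thm_index}(ii).

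The Kullback--Leibler divergence between the mixing laws at $s$ and $s'$ is at most $C(s-s')^2$. By data processing, the same bound holds for $X$ and $p\circ X$. By Wald's identity, the divergence between the laws of the whole transmission tree is $\E[T]$ times that between the offspring laws, so the bound also holds for $T$. Divide $[s_0,2s_0]$ into $\lceil C'\sqrt n\rceil$ equal intervals, with $C'$ large. The endpoints of each interval are indistinguishable, and each target changes by at least $cn^{-1/2}$ across one of the intervals. This proves the lower bound $cn^{-1/2}$.

If $\alpha<2$, we are in design (C). Compare the mixing laws
\[
 \delta_{r'}\qquad\text{and}\qquad\Big(1-\frac1{2n}\Big)\delta_{r'}+\frac1{2n}\delta_{x_n},\qquad x_n=\eta n^{1/\alpha}.
\]
For small $\eta>0$ and large $n$, they give indistinguishable laws in $\M$, and $\tilde R-R$ is of order $n^{1/\alpha-1}$. By (\ref{energy}), the Laguerre transform of Poisson$(x)$ has norm $\sqrt x$ in $L^2(\mathrm{d}t)$. So $\tilde h-h$ has norm $O(\sqrt{x_n}/n)=o(n^{1/\alpha-1})$. The weights in (\ref{Psi}) are at most $1$ and non-increasing in $R$. Therefore
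\[
 \Psi(h,\tilde R)-\Psi(h,R)\ge c(\tilde R-R),\qquad\Psi(\tilde h,\tilde R)-\Psi(h,\tilde R)=o(n^{1/\alpha-1}).
\]
This gives the lower bound $cn^{-(1-1/\alpha)}$ and completes the proofs of (b) and (d).

\subsection{The logarithmic rates in (a) and (e)}

Take $\pi=\mathrm{Poisson}(r')$ in (\ref{segment}). There is a constant $A$, independent of $\mu$, such that
\begin{equation}\label{horo}
 |1-w|^2\le A(1-|w|^2),\qquad w\in\Omega_0 .
\end{equation}
In design (C) we can take $A=p/(1-p)$. In design (S), let $a_0,a_1$ be the masses of $\pi_0$ at $0$ and $1$, which are bounded below. The identity
\[
 |a_0+a_1w|^2=(a_0+a_1|w|)^2-2a_0a_1(|w|-\re w)
\]
gives $|f_0(w)|\le1-a_0a_1(|w|-\re w)$. Hence $|w|-\re w\le(1-|w|)/(a_0a_1)$ on $\Omega_0$, and (\ref{horo}) follows from $|1-w|^2=(1-|w|)^2+2(|w|-\re w)$.

Let $B_N$ be the $N$th Bernstein polynomial of the function $(2s-1)_+$ on $[0,1]$, and put
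\[
 u_N(w)=\sum_{N/2<j\le N}\Big(\frac{2j}N-1\Big)\binom Nj\bigg(-\frac{(1-w)^2}4\bigg)^j\bigg(\frac{(1+w)^2}4\bigg)^{N-j}.
\]
This is a real polynomial of degree at most $2N$, with $u_N(1)=u_N'(1)=0$ and
\[
 u_N(e^{i\vartheta})=e^{iN\vartheta}B_N\big(\sin^2(\vartheta/2)\big).
\]
Since $0\le B_N\le1$ and $|B_N'|\le2$, the trigonometric polynomial $B_N(\sin^2(\vartheta/2))$ and its derivative are bounded by $1$. By the Parseval and Cauchy--Schwarz relations, the coefficients of $u_N$ have $\ell^1$ norm at most $C$. Their $\ell^2$ norm is at least $c$, because $B_N(s)\ge(2s-1)_+$ by Jensen's inequality.

Define $\mu$ by $g=\eta N^{-\alpha}u_N$, where the constant $\eta>0$ is small enough for (\ref{small}). The number $I$ is the squared $\ell^2$ norm of the coefficients of $g(w)/(1-w)$. As $|1-w|\le2$ on the unit circle, $I\ge cN^{-2\alpha}$.

For $w\in\Omega_0$, put $s_1=|1-w|^2/4$, $s_2=|1+w|^2/4$ and $y=1+2/A$. Since $s_1+s_2=(1+|w|^2)/2$, (\ref{horo}) gives $ys_1+s_2\le1$. Therefore
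\[
 |u_N(w)|\le\sum_{j>N/2}\binom Njs_1^js_2^{N-j}\le y^{-N/2}(ys_1+s_2)^N\le y^{-N/2}.
\]
By Lemma \ref{lem_dist}(i), $f_{\pm1}$ are indistinguishable from $f_0$ when $N=\lceil C'\log n\rceil$ with $C'$ large. Lemma \ref{lem_three} gives the lower bound in (a) and the first lower bound in (e).

\subsection{The logarithmic rate in (c)}

Take the mixing law $\pi=\delta_{r'}$. Fix a smooth function $\chi$ with values in $[0,1]$, supported in $[1,4]$ and equal to $1$ on $[2,3]$. Let $\varphi$ be the real radial Schwartz function on $\mathbb R^4$ with transform $\chi(u)$. For $K\ge1$, let $F$ be the convolution of $K^2\varphi(\sqrt Kz)$ with the uniform law on the unit sphere. Its transform is $\Lambda(u)\chi(u/K)$. By Newton's theorem and the triangle inequality, respectively,
\[
 \int|z|^{-2}|F|\dd z\le\int|\varphi|\dd z,\qquad\int|z|^{2\alpha-2}|F|\dd z\le\int(1+|z|)^{2\alpha-2}|\varphi|\dd z .
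\]
Let $\mu$ be the image of $\eta|z|^{-2}F(z)\mathrm{d}z$ under $z\mapsto|z|^2$, together with the signed atom at $0$ that makes its total mass zero. The two bounds show that (\ref{small}) holds for a small $\eta>0$ independent of $K$. By Theorem \ref{thm_energy},
\[
 \Delta(t)=\int x\Lambda(tx)\,\mu(\mathrm{d}x)=\eta\int\Lambda(t|z|^2)F(z)\dd z=\eta\,\Lambda(t)\chi(t/K).
\]
Thus $g'(1)=\Delta(0)=0$. For large $K$, (\ref{bessel}) gives
\[
 \int\Delta^2\dd t\ge\eta^2\int_{2K}^{3K}\Lambda(t)^2\dd t\ge cK^{-1/2}.
\]
On the other hand, (\ref{gDelta}) gives $|g|\le2\eta e^{-K/2}$ on the closed unit disc. Take $K=C'\log n$ with $C'$ large. Lemmas \ref{lem_dist}(i) and \ref{lem_three} yield the lower bound in (c), and the proof of Theorem \ref{thm_main} is complete. \qed

\begin{thebibliography}{99}

\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965), 299--303.

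\bibitem{Blumberg} S. Blumberg and J. O. Lloyd-Smith. Inference of $R_0$ and transmission heterogeneity from the size distribution of stuttering chains. \emph{PLoS Comput. Biol.} 9 (2013), e1002993.

\bibitem{Comte} F. Comte and V. Genon-Catalot. Adaptive Laguerre density estimation for mixed Poisson models. \emph{Electron. J. Stat.} 9 (2015), 1113--1149.

\bibitem{Dwass} M. Dwass. The total progeny in a branching process and a related random walk. \emph{J. Appl. Probab.} 6 (1969), 682--686.

\bibitem{Endo} A. Endo et al. Estimating the overdispersion in COVID-19 transmission using outbreak sizes outside China. \emph{Wellcome Open Res.} 5 (2020), 67.

\bibitem{Kiesel} T. Kiesel and W. Vogel. Nonclassicality filters and quasiprobabilities. \emph{Phys. Rev. A} 82 (2010), 032107.

\bibitem{Letac} G. Letac. Is the Sibuya distribution a progeny? arXiv:1808.08704.

\bibitem{Lloyd} J. O. Lloyd-Smith, S. J. Schreiber, P. E. Kopp and W. M. Getz. Superspreading and the effect of individual variation on disease emergence. \emph{Nature} 438 (2005), 355--359.

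\bibitem{Lupu} N. Lupu-Gladstein, A. Hertz, K. Heshami and A. Z. Goldberg. Entanglement, loss, and quantumness: When balanced beam splitters are best. arXiv:2411.03423.

\bibitem{Miao} Z. Miao, W. Kong, R. K. Vinayak, W. Sun and F. Han. Fisher--Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022.

\bibitem{MHZ} M. Milewska, R. van der Hofstad and B. Zwart. Two more ways of spelling Gini coefficient with applications. arXiv:2201.12298.

\bibitem{Okada} Y. Okada and H. Nishiura. Computing total progeny distributions of multi-type Galton--Watson processes. arXiv:2606.03007.

\bibitem{OSW} A. Orlitsky, A. T. Suresh and Y. Wu. Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113 (2016), 13283--13288.

\bibitem{PSW} Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. \emph{Proceedings of the Conference on Learning Theory}, 2017.

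\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

\bibitem{Shapiro} J. H. Shapiro. \emph{Composition Operators and Classical Function Theory}. Springer, 1993.

\bibitem{Szego} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, fourth edition. American Mathematical Society, 1975.

\bibitem{Tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Wendland} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
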